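# Prediction horizon versus period length in output regulation MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $T$-periodic exogenous signals, model predictive control (MPC) can achieve output regulation without solving the regulator equations, by penalizing the difference between the input and the input one period earlier. We ask how the prediction horizon $N$ has to depend on $T$. The answer involves an *effective horizon*: the number of steps of length $1$ or $T$ needed to get from the first prediction stage to the last. Consider a differentiable plant with a strictly feasible regulator orbit, along which the linearization is uniformly stabilizable and detectable and has uniformly hyperbolic zero dynamics. For any fixed positive definite weights, we prove local exponential stability whenever the effective horizon exceeds a constant independent of $T$. Over this class of plants, the effective horizon cannot be allowed to stay bounded. For one scalar plant and every $T\ge3$, all horizons $3\le N\le T$ are stabilizing, but $N=T+1$ is destabilizing. Without hyperbolicity, horizons $N\le T$ of order $1+\log(1/\sigma)$ suffice locally, where $\sigma$ is the nonresonance margin, and this order is sharp. For a small input weight, bounded inputs and nonlinear versions of the assumptions, we also obtain a semiglobal result that is uniform in $T$.

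## I. Introduction

*Motivation.* Köhler, Müller and Allgöwer [1, Sec. IV] proposed an MPC scheme for periodic output regulation with the stage cost $|y_t|_Q^2+|u_t-u_{t-T}|_R^2$. It needs neither terminal ingredients nor the feedforward input, and it applies to non-minimum-phase plants. The number of decision variables is set by the horizon $N$, so long periods appear to be harmless. However, the stability proof stores a whole period of inputs in the state, and the dependence of the resulting horizon on $T$ is not determined. If $N$ had to exceed $T$, the online problem would be at least as large as computing the periodic regulator orbit. This raises the question studied here: *for a long period, which horizons are stabilizing?*

*Related work.* The guarantee in [1] builds on the cost detectability analysis in [2] and states that all horizons above a threshold are stabilizing. Sharper general thresholds are derived in [3]. The recent data-driven version of the scheme in [4] uses the same state augmentation as [1]. We show that, even for a scalar plant, no such threshold can lie below the period.

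Periodic input increments also appear in repetitive MPC [5] and in norm-optimal iterative learning control [6]. The predictive learning schemes in [7], [8] look ahead by a number of complete iterations. Stability conditions that do not involve the period are classical in linear repetitive control [9]. It is also known that receding horizon stability need not be monotone in the horizon [10], and that periodic optimal operation can defeat economic MPC without terminal constraints [11].

Our main tool is the exponential decay of inverses of graph-structured matrices [12], [13]. Decay along the time axis has been used to analyse predictive control, for example in [14]. Hyperbolic zero dynamics are the usual hypothesis of stable inversion [15].

*Contribution.* We assume an exact model, state measurements and a strictly feasible regulator orbit. The first three results concern local stability of differentiable plants with a stabilizable and detectable linearization.

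1. Every horizon with $c(1+\log(1/\sigma))\le N\le T$ is stabilizing, where $\sigma>0$ is the nonresonance margin and $c$ is independent of $T$ (Theorem 1).
2. For hyperbolic zero dynamics, a sufficiently large effective horizon is stabilizing, uniformly in $T$ (Theorem 2). Thus one fixed horizon serves all long periods, and the number of horizons that fail is bounded independently of $T$.
3. A scalar family of plants shows that both conditions are sharp in the worst case, up to constants. It also shows that $N=T+1$ can fail although $N=3$ works (Theorem 4).
4. For a small input weight, bounded inputs and nonlinear stabilizability, detectability and hyperbolicity conditions, one tuning works for all periods and all admissible initializations of the input memory (Theorem 3).

*Outline.* Section II gives the setup and a stability test. Sections III and IV treat horizons up to one period and arbitrary horizons, respectively. Section V studies the region of attraction, and Section VI specializes to linear systems. Section VII contains the example, and Section VIII concludes. The Appendix proves the uniform transient bound of Theorem 2.

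*Notation.* We write $|\cdot|$ for the Euclidean norm and its induced norm, $|y|_Q^2=y^\top Qy$, and $\langle a,b\rangle=\operatorname{Re}(a^*b)$.

## II. Setup and preliminary analysis

Sections II-A and II-B present the scheme and its linearization. Section II-C defines the effective horizon, and Section II-D derives the stability test.

### A. Output regulation MPC

Consider
$$x^p_{t+1}=f(x^p_t,u^p_t,w_t),\qquad w_{t+1}=s(w_t),\qquad y_t=h(x^p_t,u^p_t,w_t),\tag{1}$$
with $f,h$ continuous and constraints $(x^p_t,u^p_t)\in\mathcal Z$, where $\mathcal Z$ is closed. We fix a $T$-periodic exogenous signal $(w_t)_{t\in\mathbb Z}$.

**Assumption 1** (Regulator orbit). There is a $T$-periodic trajectory $(x^r_t,u^r_t)\in\operatorname{int}\mathcal Z$ of (1) with $y\equiv0$.

Given positive definite $Q,R$, the scheme of [1, Sec. IV] solves
$$\min\ \sum_{k=0}^{N-1}|y_{k|t}|_Q^2+|u^p_{k|t}-u^p_{k-T|t}|_R^2\tag{2}$$
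subject to (1), the constraints, $x^p_{0|t}=x^p_t$, and $u^p_{-j|t}=u^p_{t-j}$ for $1\le j\le T$. The first input of an arbitrary global minimizer is applied.

The controller does not know the orbit. For the analysis we use the errors $x_t=x^p_t-x^r_t$ and $u_t=u^p_t-u^r_t$. Since $u^r$ is periodic, $u^p$ can be replaced by $u$ in the cost. The closed-loop state is $(x_t,u_{t-1},\dots,u_{t-T})$, and we measure it by
$$b_t:=\max\{|x_t|,|u_{t-1}|,\dots,|u_{t-T}|\}.$$
A horizon is called *stabilizing* if the origin is locally exponentially stable, and *destabilizing* if the origin is unstable in the sense of Lyapunov.

### B. Linearization

Except in Section V, we rescale the input and output so that $Q=I$ and $R=I$. The constants below therefore depend on the weights.

**Assumption 2** (Stabilizability and detectability). The maps $f,h$ are continuously differentiable in the state and input near the orbit, with linearization
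$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tu_t.\tag{3}$$
There are $M\ge1$, $\lambda\in(0,1)$ and $T$-periodic gains $K_t,L_t$ such that all six matrices have norm at most $M$, and the $k$-step transition matrices of $A_t+B_tK_t$ and $A_t+L_tC_t$ have norm at most $M\lambda^k$.

Unless stated otherwise, constants depend only on $(M,\lambda)$, and $c$ may change from line to line. In particular, they are independent of $N$ and $T$.

Writing $x^+=(A+LC)x+(B+LD)u-Ly$ shows that every trajectory of (3) satisfies
$$\sum_{k=t}^{t'}|x_k|^2\le c\Big(|x_t|^2+\sum_{k=t}^{t'-1}(|u_k|^2+|y_k|^2)\Big).\tag{4}$$

For $\theta\in[0,1]$, consider the unconstrained problem
$$\min\ \sum_{k=0}^{N-1}|y_{k|t}|^2+|a_{k|t}|^2,\qquad a_{k|t}:=u_{k|t}-\theta u_{k-T|t},\tag{5}$$
subject to (3), with the same initial data as (2). Its minimizer is unique and depends continuously on $\theta$.

By *regularity data* we mean the radius of a tube around the orbit that lies in $\mathcal Z$, together with a common modulus of continuity of the Jacobians on that tube.

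**Lemma 1.** Let Assumptions 1–2 hold. For small $b_t$, problem (2) is feasible, and each minimizer differs by $o(b_t)$ from the minimizer of (5) with $\theta=1$. The remainder is bounded in terms of $N$, $M$ and the regularity data, independently of $T$.

*Proof.* Let $U$ stack the $N$ inputs. The increments are $\Delta U-v$, where $|\Delta|\le2$, $|\Delta^{-1}|\le N$ and $|v|\le\sqrt N\,b_t$. For small $b_t$, the input $U=0$ is feasible and has cost $O(b_t^2)$. Hence minimizers $U^*$ exist and are $O(b_t)$, as is the minimizer $U^{\rm lin}$ of (5).

On inputs of this size the constraints are inactive, and the two costs differ by $o(b_t^2)$. Thus $U^*$ is $o(b_t^2)$-optimal in (5). Its optimality gap is at least $|\Delta(U^*-U^{\rm lin})|^2$. ∎

Consequently, $N$ is stabilizing if the linear closed loop with $\theta=1$ is exponentially stable. It is destabilizing if that loop has a Floquet multiplier of modulus greater than one. Through Section IV, predictions refer to minimizers of (5).

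### C. Optimality conditions and the effective horizon

Consider the graph on the stages $0,\dots,N-1$ in which $k$ and $l$ are adjacent if $|k-l|\in\{1,T\}$. Denote its distance by $d$. The *effective horizon* is $\nu=\nu(N,T):=d(0,N-1)$. Writing $N-1=qT+\rho$ with $0\le\rho<T$, we have
$$\nu=\begin{cases}N-1,&q=0,\\ q+\min\{\rho,\ T+1-\rho\},&q\ge1.\end{cases}\tag{6}$$
Indeed, for $q\ge1$ this is the least value of $|i|+|j|$ with $i+jT=N-1$, and it is attained by a path inside the graph.

A ball of radius $n$ contains at most $(2n+1)^2$ stages. Hence, for every $\gamma\in(0,1)$,
$$\sup_{N,T,k}\ \sum_l\gamma^{d(k,l)}<\infty.\tag{7}$$

The next lemma is a special case of [13, Thm. 3.6]; see also [12].

**Lemma 2.** For each $b\ge2$ there are $c_b>0$ and $\gamma_b\in(0,1)$ with the following property. If a symmetric block matrix $\mathcal K$ indexed by a graph satisfies $|\mathcal K|,|\mathcal K^{-1}|\le b$ and $\mathcal K_{kl}=0$ for $d(k,l)>1$, then $|(\mathcal K^{-1})_{kl}|\le c_b\gamma_b^{d(k,l)}$.

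*Proof.* Expand $\mathcal K^{-1}=b^{-2}\sum_{n\ge0}\mathcal K(I-b^{-2}\mathcal K^2)^n$. We have $|I-b^{-2}\mathcal K^2|\le1-b^{-4}$, and the $(k,l)$ block of the $n$th term vanishes if $2n+1<d(k,l)$. ∎

Suppress the index $t$ and evaluate the matrices at time $t+k$. The optimality conditions of (5) consist of the dynamics and
$$C^\top y_k+A^\top p_{k+1}-p_k=0,\qquad D^\top y_k+B^\top p_{k+1}+a_k-\theta a_{k+T}=0\tag{8}$$
for $0\le k<N$, where $p_N=0$ and $a_k=0$ for $k\ge N$.

For $X=(x_k,u_k)_{0\le k<N}$, let $\mathcal JX$ collect the pairs $(y_k,a_k)$ computed with zero input memory. Let $\mathcal GX$ collect $x_0$ and the residuals $x_{k+1}-Ax_k-Bu_k$, $0\le k<N-1$. The optimality conditions form a linear system for $z_{k|t}=(x_{k|t},u_{k|t},p_{k|t})$ with matrix
$$\mathcal K_t=\begin{pmatrix}\mathcal J^\top\mathcal J&-\mathcal G^\top\\-\mathcal G&0\end{pmatrix}.\tag{9}$$
We order its blocks by stage, so that only adjacent stages are coupled. The right-hand side contains $-x_t$ in the $p$-row of stage $0$ and $\theta u_{t+l-T}$ in the $u$-row of each stage $l<\min\{N,T\}$. Its other entries vanish.

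**Lemma 3.** Let Assumptions 1–2 hold, and suppose that
$$|X|\le c|\mathcal JX|\qquad\text{for all }X\in\ker\mathcal G.\tag{10}$$
Then there is a constant $\gamma\in(0,1)$ such that
$$|(\mathcal K_t^{-1})_{kl}|\le c\gamma^{d(k,l)}.\tag{11}$$
Condition (10) holds if $N\le T$ or $\theta=0$. For $\theta=0$, one can replace $d(k,l)$ by $|k-l|$.

*Proof.* The feedback $u=Kx$ gives a right inverse $\mathcal G^+$ of $\mathcal G$ with $|\mathcal G^+|\le c$. Suppose that $\mathcal J^\top\mathcal JX-\mathcal G^\top p=v_1$ and $-\mathcal GX=v_2$. Testing the first equation with $X_0=X+\mathcal G^+v_2\in\ker\mathcal G$ gives
$$|\mathcal JX_0|^2=\langle v_1,X_0\rangle+\langle\mathcal J\mathcal G^+v_2,\mathcal JX_0\rangle.$$
By (10), $|X|\le c(|v_1|+|v_2|)$. The same bound holds for $p=(\mathcal G^+)^\top(\mathcal J^\top\mathcal JX-v_1)$, so Lemma 2 applies.

If $N\le T$ or $\theta=0$, then $\mathcal JX=(y_k,u_k)_k$, and (10) follows from (4). For $\theta=0$, only consecutive stages are coupled. ∎

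To compare successive predictions, extend the prediction at time $t$ by $u_{N|t}:=\theta u_{N-T|t}$, with $x_{N|t}$ and $y_{N|t}$ given by (3). Set $\delta_{k|t}:=z_{k|t+1}-z_{k+1|t}$. Along the linear closed loop, the shifted prediction satisfies all optimality conditions at time $t+1$ except those of the last stage. Precisely,
$$(\mathcal K_{t+1}\delta_{\cdot|t})_k=\begin{cases}0,&k<N-1,\\-(C_{t+N}^\top y_{N|t},\ D_{t+N}^\top y_{N|t},\ 0),&k=N-1.\end{cases}\tag{12}$$

### D. A stability test

Call a complex sequence $(\xi_t)_{t\in\mathbb Z}$ *neutral* if $\xi_{t+T}=\mu\xi_t$ for some $\mu$ with $|\mu|=1$. Its norm over one period, $\|\xi\|^2:=\sum_{t=0}^{T-1}|\xi_t|^2$, is invariant under time shifts. If $(x_t,u_t)$ is neutral, then so is each sequence $z_{k|\cdot}$, by linearity and periodicity.

**Lemma 4.** Let Assumptions 1–2 hold. There is a constant $N_0$ such that a horizon $N\ge N_0$ is stabilizing if, for every $\theta\in[0,1]$, the linear closed loop has no nonzero neutral solution.

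*Proof.* First let $\theta=0$, and let $V_t$ be the optimal cost at time $t$. Lemma 3 gives $V_0\le c|x_0|^2$ and $|y_{N|t}|\le c\gamma^N|x_t|$. The shifted prediction yields
$$V_{t+1}\le V_t-|y_t|^2-|u_t|^2+c\gamma^{2N}|x_t|^2.$$
Summing and using (4), we obtain
$$\sum_{t\le n}|x_t|^2\le c|x_0|^2+c\gamma^{2N}\sum_{t<n}|x_t|^2.$$
For $N\ge N_0$, all solutions are therefore square summable, and the monodromy matrix has spectral radius below one.

This radius is continuous in $\theta$. If it reached one, a corresponding eigenvector would generate a nonzero neutral solution. ∎

To exclude neutral solutions, we sum the optimality conditions over the stages that have the same phase as the current time. Define
$$E_t:=\sum_{j=0}^q\big(\langle p_{jT|t+1},x_{jT|t+1}\rangle-\langle p_{jT+1|t},x_{jT+1|t}\rangle\big).\tag{13}$$
This quantity vanishes if the prediction is not revised at those stages.

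**Lemma 5.** For every neutral sequence $(x_t,u_t)$, the predictions computed from it satisfy
$$\|y_{0|\cdot}\|^2+\|a_{0|\cdot}\|^2+\|u_{0|\cdot}\|^2-\theta^2\|u\|^2\le2\sum_{t=0}^{T-1}E_t.\tag{14}$$
In particular, neutral closed-loop solutions satisfy $\|y\|^2+\|a\|^2\le2\sum_tE_t$, where $a_t=u_t-\theta u_{t-T}$.

*Proof.* By (3) and (8),
$$\langle p_k,x_k\rangle-\langle p_{k+1},x_{k+1}\rangle=|y_k|^2+|a_k|^2+\theta\langle a_k,u_{k-T}\rangle-\theta\langle a_{k+T},u_k\rangle.$$
Sum over $k=0,T,\dots,qT$. The last two terms telescope to $\theta\langle a_{0|t},u_{t-T}\rangle$, and
$$2\theta\langle a_{0|t},u_{t-T}\rangle=|u_{0|t}|^2-\theta^2|u_{t-T}|^2-|a_{0|t}|^2.$$
Now sum over one period in $t$. Since $\langle p_{jT|t},x_{jT|t}\rangle$ is periodic in $t$, the left-hand side sums to $\sum_tE_t$. Dropping nonnegative terms gives (14). ∎

## III. Horizons up to one period

This section treats $N\le T$ under a nonresonance condition only.

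The *nonresonance margin* $\sigma$ is the largest number in $[0,1]$ such that $\sigma\|u\|\le\|y\|$ for all $T$-periodic trajectories of (3). For square time-invariant plants satisfying Assumption 2, $\sigma>0$ is the rank condition of [1, Sec. V-B].

Let $\eta_N$ be the smallest number such that $|y_{N-1|t}|\le\eta_N|x_t|$ for all solutions of (5) with $\theta=0$. This is a property of a standard linear quadratic problem without input memory. Lemma 3 gives $\eta_N\le c\gamma^N$.

**Theorem 1.** Let Assumptions 1–2 hold and $\sigma>0$. There are constants $N_0,c_0,c$, depending only on $(M,\lambda)$, such that $N$ is stabilizing whenever
$$N_0\le N\le T\qquad\text{and}\qquad c_0\eta_N<\sigma.$$
In particular, every horizon with $c(1+\log(1/\sigma))\le N\le T$ is stabilizing.

*Proof.* Consider a neutral closed-loop solution with multiplier $\mu$, for some $\theta\in[0,1]$, and set $J^2:=\|y\|^2+\|a\|^2$. We bound the solution and the extended output $y_{N|\cdot}$ in terms of $J$, and then show that $J=0$.

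**Part I.** Averaging (4) over many periods gives $\|x\|\le c(\|u\|+\|y\|)$. Let $\hat x_t:=x_t-\theta x_{t-T}$. Since $\hat x=(1-\theta/\mu)x$ and $a=(1-\theta/\mu)u$, it follows that $\|\hat x\|\le cJ$. Moreover, $|\mu-1|\le|\mu-\theta|+1-\theta\le2|\mu-\theta|$, so
$$|x_T-x_0|\le2|\hat x_0|\le cJ.$$

Let $\Phi$ be the monodromy matrix of $A_t+B_tK_t$. It satisfies $|(I-\Phi)^{-1}|\le M/(1-\lambda)$. On $[0,T]$, add to $(x,u)$ the trajectory with feedback $K_t$ and initial state $(I-\Phi)^{-1}(x_T-x_0)$. This correction has norm at most $cJ$, and the sum has equal states at times $0$ and $T$. The definition of $\sigma\le1$ now gives
$$\sigma(\|x\|+\|u\|)\le cJ.\tag{15}$$

**Part II.** Since $N\le T$, the matrix $\mathcal K_t$ does not depend on $\theta$. Define
$$\hat z_{k|t}:=(x_{k|t}-\theta x_{t+k-T},\ a_{k|t},\ p_{k|t}).$$
By (8) and periodicity of (3), $\mathcal K_t\hat z_{\cdot|t}$ has the entries $-\theta C^\top y_{t+k-T}$ and $-\theta D^\top y_{t+k-T}$ in the $x$- and $u$-rows of stage $k$. Its only other nonzero entry is $-\hat x_t$ at stage $0$. Thus (7) and (11) give $\|\hat z_{N-1|\cdot}\|\le cJ$. Furthermore,
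$$y_{N|t}=\theta y_{t+N-T}+C_{t+N}(x_{N|t}-\theta x_{t+N-T}),$$
and by (3) the last bracket has norm at most $c|\hat z_{N-1|t}|$. Hence $\|y_{N|\cdot}\|\le cJ$.

**Part III.** Here $q=0$ and $x_{0|t+1}=x_{1|t}=x_{t+1}$, so $E_t=\langle p_{0|t+1}-p_{1|t},x_{t+1}\rangle$. Let $z^\circ$ be the solution of the optimality system at time $t+1$ with initial state $x_{t+1}$ and zero memory, and let $y^\circ$ be its output. Symmetry of $\mathcal K_{t+1}$ and (12) give
$$E_t=-\langle\delta_{\cdot|t},\mathcal K_{t+1}z^\circ\rangle=-\langle\mathcal K_{t+1}\delta_{\cdot|t},z^\circ\rangle=\langle y_{N|t},y^\circ_{N-1}\rangle.$$
Since $|y^\circ_{N-1}|\le\eta_N|x_{t+1}|$, Lemma 5, Part II and (15) imply
$$J^2\le2\eta_N\|y_{N|\cdot}\|\,\|x\|\le c_0\frac{\eta_N}{\sigma}J^2.$$
If $c_0\eta_N<\sigma$, then $J=0$, and the solution vanishes by (15). Lemma 4 completes the proof. ∎

## IV. Arbitrary horizons

For $N>T$, the cost couples decisions that are one period apart. Section IV-A treats this case for hyperbolic zero dynamics, and Section IV-B discusses the consequences.

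### A. Theoretical analysis

**Assumption 3** (Hyperbolic zero dynamics). Every trajectory of (3) satisfies
$$\sum_{k=t}^{t'-1}(|x_k|^2+|u_k|^2)\le M\Big(|x_t|^2+|x_{t'}|^2+\sum_{k=t}^{t'-1}|y_k|^2\Big)\qquad\text{for all }t\le t'.\tag{16}$$

Because the final state appears on the right, unstable zero dynamics are allowed. For time-invariant plants, (16) means that there are no zeros on the unit circle (Section VI).

**Theorem 2.** Let Assumptions 1–3 hold. There are $\bar\nu\in\mathbb N$, $c>0$ and $\alpha\in(0,1)$, depending only on $(M,\lambda)$, such that every horizon with
$$\nu(N,T)\ge\bar\nu$$
is stabilizing. Moreover, for $b_0\le\bar b$, the closed loop (1)–(2) satisfies
$$|x_t|+|u_t|\le c\,\alpha^{t/T}b_0\qquad\text{for all }t\ge0.$$
The radius $\bar b>0$ depends on $(M,\lambda)$, $N$ and the regularity data, but not on $T$.

*Proof.* We first verify (10) and then exclude neutral solutions. The uniform transient bound is proved in the Appendix.

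**Part I.** Let $X\in\ker\mathcal G$, so that $x_0=0$. Set $J=|\mathcal JX|$ and $P_n=\sum_{0\le k<n}(|x_k|^2+|u_k|^2)$. For $0\le n<N$, (16) gives $P_n\le M(J^2+P_{n+1}-P_n)$. With $\beta=M/(M+1)$, this reads $P_n-MJ^2\le\beta(P_{n+1}-MJ^2)$. Therefore
$$P_{N-\ell}\le MJ^2+\beta^\ell P_N\qquad\text{for all }\ell\ge1.\tag{17}$$

Let $k$ be one of the last $\ell$ stages. Applying $u_k=a_k+\theta u_{k-T}$ at most $\ell$ times leads to an index that is negative or below $N-\ell$. As the memory is zero, $|u_k|^2\le(\ell+1)(J^2+P_{N-\ell})$. Together with (4) and (17), this yields
$$P_N\le c(\ell+1)^2(J^2+\beta^\ell P_N).$$
Fixing $\ell$ with $c(\ell+1)^2\beta^\ell\le1/2$ proves (10). Hence (11) holds for all $N$, $T$ and $\theta$.

**Part II.** Consider a neutral closed-loop solution and set $Z=\|x\|+\|u\|$. An edge of the graph changes $\lfloor k/T\rfloor$ by at most one. Thus $d(k,l)\ge\lfloor k/T\rfloor$ for $l<T$. The right-hand side of the optimality system is supported on such stages $l$, so (7) and (11) give
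$$\|z_{k|\cdot}\|\le cZ\sum_{l<\min\{N,T\}}\gamma^{d(k,l)}\le c\gamma^{\lfloor k/T\rfloor/2}Z.\tag{18}$$
The output $y_{N|t}$ is a bounded linear function of $z_{N-1|t}$ and $u_{N-T|t}$. Hence $\|y_{N|\cdot}\|\le c\gamma^{q/2}Z$.

For $0\le j\le q$, the triangle inequality gives $d(jT,N-1)\ge\nu-q$. Using (11), (12) and (7), we obtain
$$\sum_{j=0}^q\|\delta_{jT|\cdot}\|\le c\gamma^{q/2}Z\sum_{j=0}^q\gamma^{d(jT,N-1)}\le c\gamma^{q/2}\gamma^{(\nu-q)/2}Z=c\gamma^{\nu/2}Z.\tag{19}$$

**Part III.** Expanding (13) and using (18)–(19) gives
$$\sum_{t=0}^{T-1}E_t\le\sum_{j=0}^q\|\delta_{jT|\cdot}\|\big(2\|z_{jT|\cdot}\|+\|\delta_{jT|\cdot}\|\big)\le c\gamma^{\nu/2}Z^2.\tag{20}$$
Averaging (16) over many periods yields $Z\le c\|y\|$. Lemma 5 therefore implies $Z^2\le c\gamma^{\nu/2}Z^2$, so $Z=0$ for large $\nu$. Since $N>\nu$, Lemma 4 applies once $\bar\nu\ge N_0$. ∎

### B. Discussion

**Corollary 1.** Under Assumptions 1–3, all horizons with $\bar\nu<N\le T$ or $N>\bar\nu T$ are stabilizing. At most $\bar\nu^2$ horizons fail to be stabilizing. Each of them has the form $N=1+i+jT$ with $j\ge0$ and $|i|+j<\bar\nu$.

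*Proof.* Combine Theorem 2 with (6). There are $\bar\nu^2$ such pairs $(i,j)$. ∎

**Remark 1** (Interpretation). The stages can be pictured on a helix with $T$ stages per turn. Without terminal ingredients, the last predicted inputs ignore their later consequences. If $N$ is close to a small multiple of $T$ and exceeds $T$, these stages lie just above the first one and influence the applied input. Section VII shows that this can destroy stability.

## V. Region of attraction

The preceding results allow arbitrary weights but are local. We now take $Q=I$ and $R=rI$ with small $r$, and allow active constraints. Differentiability is not needed. A trajectory of (1), written in error coordinates, is *admissible* if it satisfies the constraints.

**Assumption 4** (Nonlinear conditions). There are $M\ge1$, $\delta_s,\epsilon_s>0$ and real-valued functions $W_t$ such that:

(i) From every $(t,x)$ with $|x|^2\le\delta_s$, there is an infinite admissible trajectory with $\sum_{k\ge t}(|y_k|^2+|u_k|^2)\le M|x|^2$.

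(ii) Admissible trajectories satisfy (4) with constant $M$, and $|u_t|^2\le M$.

(iii) We have $|W_t(x)|\le M|x|^2$, and every admissible step satisfies
$$W_{t+1}(x_{t+1})-W_t(x_t)\le|y_t|^2-\epsilon_s(|x_t|^2+|u_t|^2).\tag{21}$$

Conditions (i)–(ii) correspond to the stabilizability, detectability and compact input set used in [1]. Condition (iii) is a nonlinear counterpart of (16). The storage function may be indefinite, which permits unstable zero dynamics; compare [16] for the linear quadratic case.

Let $V_r(t,x)$ be the infimum of $\sum_{k\ge t}(|y_k|^2+4r|u_k|^2)$ over infinite admissible trajectories from $(t,x)$.

**Theorem 3.** Let Assumptions 1 and 4 hold, and let $\bar Y>0$. There are $N_1,c_0,c>0$ and $\alpha,\beta\in(0,1)$, depending only on $(M,\delta_s,\epsilon_s,\bar Y)$, with the following property. Suppose that
$$N\ge N_1,\qquad \beta^N\le r\le\frac1{c_0N}.$$
Then, for every $T$, every $x_0$ with $V_{1/4}(0,x_0)+|x_0|^2\le\bar Y$, and every initial memory with $|u_{-j}|^2\le M$, problem (2) is recursively feasible and
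$$|x_t|^2+|u_t|^2\le c\,\alpha^{t/T}b_0^2\qquad\text{for all }t\ge0.$$

*Proof.* Constants in this proof have the dependence stated in the theorem. We take $c_0\ge4$, so that $r\le1/4$ and $rN\le1$.

**Part I.** Set $Y_t=V_r(t,x_t)+W_t(x_t)$, so that $Y_0\le M\bar Y$. Suppose inductively that $Y_t\le M\bar Y$. By (ii), every admissible trajectory of finite cost converges to zero. Summing (21) along such trajectories gives $Y_t\ge\epsilon_s|x_t|^2$. Hence $|x_t|$ and $V_r(t,x_t)$ are bounded by constants. Using (i) when $|x_t|^2\le\delta_s$, we conclude that $V_r(t,x_t)\le c|x_t|^2$ and $Y_t\le c|x_t|^2$.

Define
$$m_t=\sum_{k<\min\{N,T\}}|u_{t+k-T}|^2\le NM,\qquad \omega=|x_t|^2+rm_t\le c.$$
Truncated infinite admissible trajectories are feasible for (2). Its optimal cost therefore satisfies
$$J^*\le V_r(t,x_t)+2rm_t\le c\omega.$$

**Part II.** Let $P_n=\sum_{k<n}(|x_{k|t}|^2+|u_{k|t}|^2)$ along a minimizer of (2). Each predicted input is a memory entry plus at most $N$ increments. Thus $|u_{k|t}|^2\le(N+1)(m_t+J^*/r)$, and (ii) gives $P_N\le cN^2\omega/r$.

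Summing (21) gives $P_n\le c_1(\omega+P_{n+1}-P_n)$ for $n<N$. Put $\beta=(c_1/(1+c_1))^{1/4}$ and $n=\lfloor N/2\rfloor$. Iterating as in (17) and using $r\ge\beta^N$, we obtain
$$P_n\le c_1\omega+\beta^{2N}P_N\le c_1\omega+cN^2\beta^N\omega\le c\omega.$$
For $N_1$ large, some $k\in\{1,\dots,n-1\}$ therefore satisfies $|x_{k|t}|^2\le c\omega/N\le\delta_s$.

**Part III.** Follow the prediction up to this stage, and then use (i). This gives
$$V_r(t+1,x_{t+1})+|y_t|^2\le J^*+4rP_n+M|x_{k|t}|^2\le V_r(t,x_t)+2rm_t+c\omega/N.$$
Add (21), enlarge $N_1$, and use $Y_t\le c|x_t|^2$. For constants $\alpha_1\in(0,1)$ and $c_2$, we obtain
$$Y_{t+1}+\epsilon_s|u_t|^2\le\alpha_1Y_t+c_2rm_t.\tag{22}$$

Choose $c_0$ so large that $c_2/c_0\le(1-\alpha_1)\min\{\bar Y,\epsilon_s/2\}$. Then (22) gives $Y_{t+1}\le M\bar Y$, which closes the induction.

Finally, set $\psi_t=Y_{t+1}+\epsilon_s|u_t|^2$ for $t\ge-T$, with $Y_t=0$ for $t<0$. For $\alpha=(1+\alpha_1)/2$ and $t\ge0$, (22) implies $\psi_t\le\alpha\max_{1\le j\le T}\psi_{t-j}$. Hence $\psi_t\le c\alpha^{\lfloor t/T\rfloor+1}b_0^2$, which proves the claim. ∎

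**Remark 2** (An upper bound on $r$ is needed). The static plant $y=1+(u-1)^3$ with $u\in[-1,2]$ satisfies Assumption 4, because $|y|\ge\frac34|u|$. Initialize the memory with ones and let $N\le T$. Each stage cost is at least $1+(r-4)(u-1)^2$, with equality at $u=1$. For $r>4$, the closed loop therefore stays at $u=y=1$.

## VI. Special case - linear systems

For a linear time-invariant plant, the hypotheses can be checked on the Rosenbrock matrix
$$G(z)=\begin{pmatrix}A-zI&B\\C&D\end{pmatrix}.$$

**Corollary 2.** Let $(A,B)$ be stabilizable and $(A,C)$ detectable. Fix the weights, and let Assumption 1 hold.

(a) Assumption 3 holds for some $M$ if and only if $G(z)$ has full column rank for all $|z|=1$. In that case, Theorem 2 applies with the same $\bar\nu$ for all periods.

(b) Suppose the plant is square and its matrices have algebraic entries. Zeros on the unit circle are allowed. There is a constant $c$, depending on the plant and the weights, such that all horizons $c\log T\le N\le T$ are stabilizing, for every $T\ge2$ with $\det G(z)\ne0$ at all $T$th roots of unity.

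*Proof.* (a) Extend a trajectory on $[t,t')$ by zero. The extension satisfies the dynamics up to two impulses, $x_t$ and $-x_{t'}$. If $G$ has full column rank on the unit circle, Parseval's identity gives (16). Otherwise, a kernel vector generates a trajectory of constant nonzero norm with $y\equiv0$, which violates (16).

(b) The discrete Fourier transform gives $\sigma\ge\min\{1,\ c^{-1}\min_{z^T=1}|\det G(z)|\}$. The roots of $\det G$ are algebraic, and those off the unit circle stay at a fixed distance from it.

Baker's theorem [17, Thm. 3.1] implies that, for each algebraic $z_0$ with $|z_0|=1$, there is $c'$ such that $|z_0^T-1|\ge T^{-c'}$ whenever $T\ge2$ and $z_0^T\ne1$. Also, $|z-z_0|\ge|z_0^T-1|/T$ if $z^T=1$. Thus $\log(1/\sigma)=O(\log T)$, and Theorem 1 applies. ∎

## VII. Academic example - sharpness

This section shows that the conditions of Theorems 1 and 2 are sharp in the worst case. Consider
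$$x^p_{t+1}=u^p_t,\qquad y_t=u^p_t-\zeta x^p_t-y^{\rm ref}(w_t),\qquad \zeta=1+\varepsilon\in(1,5/4],\tag{23}$$
with $Q=R=1$. The regulator input is $u^r_t=-\sum_{j\ge1}\zeta^{-j}y^{\rm ref}(w_{t+j})$. We allow any constraints that contain the orbit in their interior.

Assumption 2 holds with constants independent of $\zeta$ and $T$. The only zero is $\zeta$, so Assumption 3 holds with a constant that depends on $\zeta$ only. The nonresonance margin is $\sigma=\varepsilon$, attained by constant inputs.

**Theorem 4.** For the plant (23), the following statements hold.

(a) Let $\zeta=5/4$ and $T\ge3$. Every horizon $3\le N\le T$ is stabilizing, and $N=T+1$ is destabilizing.

(b) For each $\nu_0\in\mathbb N$ there is $\zeta\in(1,5/4]$ such that every pair $(N,T)$ with $\nu(N,T)\le\nu_0$ is destabilizing.

(c) For each $\zeta\in(1,5/4]$, every $N\le T$ with $\eta_N\ge\sigma$ is destabilizing. This includes all $N\le\min\{T,\log_3(1/\sigma)\}$.

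*Proof.* We derive one criterion for all $N$ and $T$, and evaluate it in each case.

**Part I.** Define $N\times N$ matrices by $(\Gamma U)_k=u_k-\zeta u_{k-1}$ and $(\Delta U)_k=u_k-u_{k-T}$, where entries with negative index are zero. Let $e_0$ be the first unit vector, and set
$$H=\Gamma^\top\Gamma+\Delta^\top\Delta,\qquad g=H^{-1}e_0.$$
The matrix $H$ is positive definite and irreducible, with nonpositive off-diagonal entries. Hence $g>0$.

The minimizer of (5) with $\theta=1$ solves $HU=\zeta x_te_0+v$, where $v_k=u_{t+k-T}$ for $k<T$ and $v_k=0$ otherwise. For $t\ge1$, the linear closed loop is therefore
$$u_t=\zeta g_0u_{t-1}+\sum_{k<\min\{N,T\}}g_ku_{t+k-T}.$$
All coefficients are positive. The recursion is exponentially stable if their sum $S$ is below one, and it has a real characteristic root above one if $S>1$.

Let $\mathbf 1$ be the vector of ones and $\mathbf 1_{<T}$ the indicator of $k<T$. Since $\Gamma\mathbf 1=\zeta e_0-\varepsilon\mathbf 1$, we have
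$$H\mathbf 1=\zeta e_0+\mathbf 1_{<T}-\varepsilon(-\varepsilon,\dots,-\varepsilon,1)^\top.$$
Multiplying by $g^\top$ gives
$$S-1=\varepsilon\Big(g_{N-1}-\varepsilon\sum_{k=0}^{N-2}g_k\Big).\tag{24}$$

**Part II.** Let $N\le T$. Then $H$ is tridiagonal and $g_k=\varphi_{N-1-k}/(\zeta\varphi_N)$, where
$$\varphi_0=1,\qquad\varphi_1=2/\zeta,\qquad\varphi_{j+1}=(\zeta+2/\zeta)\varphi_j-\varphi_{j-1}.$$
By (24), $S-1$ has the sign of $1-\varepsilon\sum_{j=1}^{N-1}\varphi_j$. For $\zeta=5/4$ we have $\varphi_1+\varphi_2=1.6+3.56>4$. This proves the first claim in (a).

For $\theta=0$, the last optimality condition gives $y_{N-1|t}=-u_{N-1|t}=-x_t/\varphi_N$. Thus $\eta_N=1/\varphi_N$. Since $2.85\le\zeta+2/\zeta\le3$ and $1.6\le\varphi_1\le2$, induction gives $2\le\varphi_{j+1}/\varphi_j\le3$ for $j\ge1$. Consequently,
$$\varepsilon\sum_{j=1}^{N-1}\varphi_j<\varepsilon\varphi_N=\sigma/\eta_N,\qquad \eta_N\ge3^{-N}.$$
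This proves (c).

**Part III.** Let $N=T+1$ and $\zeta=5/4$. Rows $1,\dots,T$ of $Hg=e_0$ read
$$(2+\zeta^2)g_k=\zeta(g_{k-1}+g_{k+1})\quad(1\le k<T),\qquad 2g_T=\zeta g_{T-1}+g_0.$$
They imply $g_1\ge g_0/3$, $g_{T-1}\ge g_T/3$ and $g_0\le\frac{19}{12}g_T$. Summing the first group of equations gives
$$(1+\varepsilon^2)\sum_{k=1}^{T-1}g_k=\zeta(g_0-g_1+g_T-g_{T-1})\le\tfrac56(g_0+g_T).$$
Hence $\sum_{k=0}^{T-1}g_k\le\frac{269}{72}g_T<4g_T$. By (24), $S>1$, which completes (a).

**Part IV.** Let $\nu\le\nu_0$. The diagonal entries of $H$ are at most $5$, and $H_{kl}\le-1$ for adjacent stages. The equation $Hg=e_0$ therefore gives $g_0\ge1/5$, and $g_k\ge g_l/5$ for adjacent $k,l$. Following a shortest path yields $g_{N-1}\ge5^{-\nu_0-1}$.

On the other hand, $|H|\le10$ and $|H^{-1}|\le|\Delta^{-1}|^2\le(q+1)^2\le(\nu_0+1)^2$. Lemma 2 and (7) give $\sum_kg_k\le c(\nu_0)$, uniformly in $N$, $T$ and $\zeta$. By (24), $S>1$ whenever $\varepsilon<5^{-\nu_0-1}/c(\nu_0)$. This proves (b). ∎

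Theorems 2 and 4(b) together characterize the rules for choosing a horizon that work for the whole class of plants.

**Corollary 3.** For a sequence of pairs $(N_i,T_i)$, the following are equivalent.

1. For every sequence of $T_i$-periodic regulation problems satisfying Assumptions 1–3 with common constants $(M,\lambda)$, the horizon $N_i$ is stabilizing for all large $i$.
2. $\nu(N_i,T_i)\to\infty$.

For example, as $T\to\infty$, the rules $N=\lceil\log T\rceil$, $N=T$ and $N=\lceil3T/2\rceil$ have this property. The rules $N=T+1$, $N=2T$ and $N=10T$ do not.

**Remark 3** (Threshold results). By Theorem 4(a), a statement that all $N>\bar N$ are stabilizing, such as [1, Cor. 2], requires $\bar N\ge T+1$ for the plant with $\zeta=5/4$. It therefore misses all the stabilizing horizons $3,\dots,T$, however its constants are improved. The same example shows that the threshold $\bar\nu T$ in Corollary 1 has the optimal order in $T$.

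## VIII. Conclusion

For differentiable plants with a strictly feasible regulator orbit and uniform stabilizability, detectability and hyperbolicity, local stability of output regulation MPC does not require the horizon to grow with the period. A sufficiently large effective horizon is enough, while horizons near small multiples of the period can fail however long they are. Without hyperbolicity, horizons $N\le T$ need to grow only logarithmically in the inverse nonresonance margin.

The results for arbitrary weights are local, and the semiglobal result needs a small input weight. Model mismatch and error feedback have not been treated.

## Appendix: Uniform transient bound in Theorem 2

Let $\theta=1$. For a sequence $\xi_t=(x_t,u_t)$ on $\mathbb Z$, define
$$(\mathcal L\xi)_t=\big(x_t-A_{t-1}x_{t-1}-B_{t-1}u_{t-1},\ u_t-u_{0|t}\big),$$
where $u_{0|t}$ is computed from $\xi$ by (5). We bound $\mathcal L^{-1}$ in $\ell^2$, derive a pointwise bound, and then include the nonlinear remainder.

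**Part I.** Let $\xi$ be neutral, $e=(e^x,e^u)=\mathcal L\xi$ and $Z=\|x\|+\|u\|$. The bound (18) remains valid. The data $x_{t+1},u_t$ differ from their predictions at time $t$ by at most $c(|e_t|+|e_{t+1}|)$. This adds terms of that size to (12), at stage $0$ and, if present, at stage $T-1$. Hence (19) holds with right-hand side $c(\gamma^{\nu/2}Z+\|e\|)$.

Use (14), the first inequality in (20), and $\|u\|^2-\|u_{0|\cdot}\|^2\le2Z\|e\|$. They give
$$\|y_{0|\cdot}\|^2\le c\big(\gamma^{\nu/2}Z^2+Z\|e\|+\|e\|^2\big).$$

Subtract from $\xi$ the neutral solution of $x'_t=(A_{t-1}+B_{t-1}K_{t-1})x'_{t-1}+e^x_t$, $u'_t=K_tx'_t$. This solution has norm at most $c\|e\|$, and the difference is a trajectory of (3). Averaging (16) therefore gives $Z\le c(\|y_{0|\cdot}\|+\|e\|)$. After enlarging $\bar\nu$, we conclude that $Z\le c\|e\|$.

The linear closed loop is exponentially stable, so $\mathcal L$ has a causal bounded inverse on $\ell^2(\mathbb Z)$. The Fourier transform in the period index decomposes $\ell^2(\mathbb Z)$ isometrically into spaces of neutral sequences. Since $\mathcal L$ commutes with the shift by $T$, the norm of $\mathcal L^{-1}$ is at most $c$.

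**Part II.** We use the weighting argument of Combes and Thomas [18]. Let $[n]=\min\{|i|+|j|:n=i+jT\}$. This function is symmetric and subadditive. It satisfies $[n]\ge|n|/T$ and $[k-l]\le d(k,l)$, and the summability bound (7) holds for it on $\mathbb Z$. By (11) and $[l-T]\le d(0,l)+1$,
$$|\mathcal L_{t,t'}|\le c\gamma^{[t-t']}.$$

Let $\Omega$ be multiplication by $\exp(\kappa\min\{[t-t_0],m\})$. The $\ell^2$ operator norm of $\Omega\mathcal L\Omega^{-1}-\mathcal L$ is at most
$$c\sum_{n\in\mathbb Z}\gamma^{[n]}\big(\exp(\kappa[n])-1\big).$$
This tends to zero as $\kappa\to0$, uniformly in $N,T,t_0,m$. For a small constant $\kappa>0$, the norm of $\Omega\mathcal L^{-1}\Omega^{-1}$ is therefore at most $c$. Letting $m\to\infty$ gives $|(\mathcal L^{-1})_{t,t_0}|\le c\exp(-\kappa[t-t_0])$.

Set $\alpha=\exp(-\kappa/2)$. By causality and summability, every $\xi$ that vanishes for $t<-T$ satisfies
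$$|\xi_t|\le c_1\max_{t'\le t}\alpha^{(t-t')/T}|(\mathcal L\xi)_{t'}|.\tag{25}$$

**Part III.** Let $\xi$ be the nonlinear closed loop. Extend it by $\xi_t=(0,u_t)$ for $-T\le t<0$ and by zero before that, and set $e=\mathcal L\xi$. For small $b_0$, we have $|e_t|\le c_2b_0$ for $t\le0$. We may assume $c_1,c_2\ge1$.

By Lemma 1 and differentiability of $f$, there is a radius $b'>0$, with the dependence stated for $\bar b$, such that for $t\ge1$ problem (2) is feasible and
$$|e_t|\le\frac{\alpha}{c_1}\max_{1\le j\le T}|\xi_{t-j}|,$$
provided this maximum is at most $b'$. Take $\bar b\le\alpha b'/(c_1c_2)$. Induction in $t$ using (25) gives $|\xi_t|\le c_1c_2\alpha^{t/T}b_0$ for all $t\ge-T$. ∎

## References

[1] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022. Numbering refers to the extended version, arXiv:2005.12413.

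[2] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[3] J. Köhler, M. N. Zeilinger, and L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] W. Liu, G. Wang, and L. Xie, "Data-driven output regulation via predictive control," arXiv:2611.18020, 2026.

[5] J. H. Lee, S. Natarajan, and K. S. Lee, "A model-based predictive control approach to repetitive control of continuous processes with periodic operations," *J. Process Control*, vol. 11, 2001.

[6] N. Amann, D. H. Owens, and E. Rogers, "Iterative learning control for discrete-time systems with exponential rate of convergence," *IEE Proc. Control Theory Appl.*, vol. 143, 1996.

[7] N. Amann, D. H. Owens, and E. Rogers, "Predictive optimal iterative learning control," *Int. J. Control*, vol. 69, 1998.

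[8] M. Wu et al., "Receding horizon iterative learning control for continuously operated systems," arXiv:2108.06866, 2021.

[9] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[10] R. R. Bitmead, M. Gevers, and V. Wertz, *Adaptive Optimal Control: The Thinking Man's GPC*. Prentice Hall, 1990.

[11] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[13] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022; arXiv:2101.03067.

[14] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Proc. NeurIPS*, 2021.

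[15] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[16] L. Grüne and R. Guglielmi, "Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems," *SIAM J. Control Optim.*, vol. 56, 2018.

[17] A. Baker, *Transcendental Number Theory*. Cambridge University Press, 1975.

[18] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.
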